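# The Price of Dependence in Pure Exploration of Structured Bandits with Heavy-Tailed Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

Motivated by the common use of martingale noise in place of independent noise, we ask what this relaxation costs in best arm identification with heavy-tailed payoffs. We assume that the mean vector lies in an arbitrary known subset of $[-1,1]^K$ and that the noise has conditional $p$-th moment at most one, where $p\in(1,\infty)$. We obtain three results. First, if $T$ pulls give error probability $\delta\le 1/4$ under independent payoffs, then $O\big(T+T(T/\log(1/\delta))^{1/(2p-2)}\big)$ pulls do so under martingale noise. Second, for $p\le2$, dependent noise that is drawn in advance for each arm costs only a factor polylogarithmic in $KT/\delta$. Third, and this is our main result, the first bound is tight up to powers of $\log T$ when $\log(1/\delta)\lesssim T/\log^3T$, even with polynomially many arms and a constant gap. At constant confidence, the worst-case exponent for removing independence is therefore exactly $1+1/(2p-2)$. It equals $3/2$ under finite variance, and no finite number of moments reduces it to one.

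## 1 Introduction

In a Multi-Armed Bandit (MAB), a learner repeatedly selects an arm and observes a noisy payoff. In pure exploration, the learner is judged only on whether it finally names the arm with the largest mean (Even-Dar et al., 2002; Audibert et al., 2010). The problem is called structured when the means obey known constraints, so that one arm can carry information about others (Huang et al., 2017).

The classical theory assumes that payoffs have light tails and are independent. Yu et al. (2018) relaxed both assumptions for unstructured bandits. They required only a bounded $p$-th moment, and noise with mean zero given the whole history. Their truncation-based sample complexity has the same polynomial dependence on the gaps as one obtains for independent payoffs. The experience elsewhere is similar: a concentration inequality is replaced by its martingale version, and the rate survives. This suggests that independence is a technical convenience with essentially no statistical value.

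In this paper, we show that this principle is false for structured bandits, and we determine how badly it can fail. There are three difficulties. An upper bound must convert an arbitrary algorithm, whose analysis need not use confidence intervals. A lower bound needs a problem that stays easy for every assignment of heavy-tailed laws to the arms, including assignments tailored to the instance. Finally, the number of arms must be polynomial in the budget, since otherwise the separation could be merely a power of $\log K$.

Our construction rests on the fact that rare large payoffs can conceal a small shift in the mean of an arm. With independent payoffs, all these shifts are fixed in advance. We build many overlapping routes to the best arm, so that no fixed shifts obstruct most of them and a random route works. Martingale noise can wait until the learner chooses a route, and then obstruct that one.

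With means in $[-1,1]$, noise moment at most one and $\delta\le1/4$, our contributions are as follows.

- For every $p>1$, we convert any algorithm for independent payoffs with budget $T$ into one for martingale noise, multiplying the budget by $O\big(1+(T/\log(1/\delta))^{1/(2p-2)}\big)$ (Theorem 1).
- For $p\in(1,2]$, we show that a polylogarithmic factor suffices when the payoff sequences are drawn in advance and so cannot react to the learner (Theorem 2).
- For every $p>1$ and $\log(1/\delta)\lesssim T/\log^3T$, we construct structured problems with polynomially many arms that attain the first factor up to logarithms (Theorem 3). To our knowledge, this is the first polynomial separation in bandits between independent and martingale noise under the same moment bound.

## 2 Preliminary and Related Work

This section fixes notation, defines the noise models and reviews the closest work.

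### 2.1 Notations

Write $[K]=\{1,\dots,K\}$. At round $t$, an algorithm selects $a_t\in[K]$ using the history and a private random seed. It observes $X_t=\mu(a_t)+\xi_t$. An algorithm with budget $T$ makes $T$ pulls and then outputs an arm. It errs if this is not the best arm.

Throughout, $p\in(1,\infty)$, $\delta\in(0,1/4]$, logarithms are natural, and
$$
q=\frac p{p-1},\qquad \alpha=\frac1{2(p-1)}=\frac{q-1}2,\qquad L=\log\frac1\delta>1 .
$$
The constants $C,C_0,C_1$ depend only on $p$, and $C$ may change from line to line.

### 2.2 Assumptions and Problem Definition

A *family* is a nonempty set $\mathcal F\subseteq[-1,1]^K$ of mean vectors, each with a unique largest coordinate. The learner knows $\mathcal F$ and $p$, but not $\mu\in\mathcal F$. We consider three kinds of environment.

1. **Independent.** Each arm $a$ has a fixed unknown law with mean $\mu(a)$ and $p$-th absolute central moment at most one. Each pull returns a fresh sample from it.
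2. **Martingale.** The law of $X_t$ may depend on $a_1,X_1,\dots,a_{t-1},X_{t-1},a_t$. Given this history, $\xi_t$ has mean zero and $p$-th absolute moment at most one.
3. **Pre-drawn.** An array $(\xi_{a,j})$ is drawn independently of the seed, and the $j$-th pull of $a$ returns $\mu(a)+\xi_{a,j}$. Given $\xi_{a,1},\dots,\xi_{a,j-1}$, the variable $\xi_{a,j}$ has mean zero and $p$-th absolute moment at most one. Different rows may be dependent.

The second model is that of Yu et al. (2018), with the moment bound read conditionally, as their use of Bernstein's inequality requires.

Let $T_{\rm ind}(\mathcal F,\delta)$ be the least budget for which some algorithm errs with probability at most $\delta$ in every independent environment with $\mu\in\mathcal F$. Define $T_{\rm mar}$ and $T_{\rm pre}$ likewise. Both are at least $T_{\rm ind}$. Our problem is to determine how much larger they can be. Remark 2 treats the fixed-confidence setting.

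### 2.3 Related Work

Bubeck et al. (2013) studied regret under a moment bound, using truncation and the median of means. Their lower bound uses rare large payoffs, as ours does. Martingale noise with heavy tails has been treated in linear bandits (Medina and Yang, 2016; Shao et al., 2018) and in confidence sequences (Wang and Ramdas, 2023). For independent unstructured arms, Agrawal et al. (2020) attain the optimal sample complexity as $\delta\to0$. Zhong et al. (2021) convert existing linear bandit algorithms to handle very heavy tails, assuming symmetric noise. In passive statistical problems, Blanc and Valiant (2025) prove that adaptive and oblivious corruption of samples are equivalent up to polynomial factors.

Our lower bound borrows an idea from query complexity. Gavinsky et al. (2023) observed that a string weakly correlated with a hidden key is cheap to obtain from noisy queries but expensive to obtain from exact ones. Ben-David and Blais (2020) use such a string as an address into an exponentially large table. For Boolean functions, Pednekar and Podder (2026) show that the resulting advantage is at most logarithmic in the input size.

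We use means at two different scales, and replace the table by a randomly labelled branching program of polynomial size. This device is in the spirit of Feige et al. (1994) and Childs et al. (2003). Our main new ingredient is a system of overlapping keys that is robust to every independent noise but can be concealed by martingale noise. Table 1 compares the guarantees.

**Table 1.** Guarantees for heavy-tailed best arm identification, omitting constants. Here $\Delta_a$ is the gap of arm $a$, and $T$ is a budget that suffices for independent payoffs.

| work | family | noise | pulls |
|---|---|---|---|
| Yu et al. (2018) | unstructured | martingale, $p\le2$ | $\sum_a\Delta_a^{-q}\log(K/\delta)$ |
| Agrawal et al. (2020) | unstructured | independent | optimal as $\delta\to0$ |
| Theorem 1 | any | martingale, $p>1$ | at most $T+T(T/L)^\alpha$ |
| Theorem 2 | any | pre-drawn, $p\le2$ | at most $T\log^{q+3}(KT/\delta)$ |
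| Theorem 3 | constructed, $K\le T^C$ | martingale, $p>1$ | at least $T(T/L)^\alpha/\mathrm{polylog}\,T$, if $L\lesssim T/\log^3T$ |

## 3 Algorithms and Analyses

We first collect the estimates we need, and then give two reductions to independent payoffs.

Both reductions start from an algorithm $\mathcal A$ with budget $T$ and error at most $\delta$ in all independent environments on $\mathcal F$. Let $\mathcal A^+$ run $40$ independent copies of $\mathcal A$ and return the most frequent answer. By the Chernoff bound, its error in those environments is at most
$$
(4\delta(1-\delta))^{20}\le\delta^4. \tag{1}
$$
The inequality holds because $4\delta^{4/5}(1-\delta)$ increases on $(0,1/4]$ and is below one at $1/4$.

### 3.1 Empirical Estimations of Expected Payoffs

We use two classical inequalities for martingale differences $u_i$ with filtration $(\mathcal G_i)$. For $r\in[1,2]$, von Bahr and Esseen (1965) give $\mathbb E|\sum u_i|^r\le2\sum\mathbb E|u_i|^r$. For $r\ge2$, the Burkholder–Rosenthal inequality (Burkholder, 1973) gives, with a constant $c_r$,
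$$
\mathbb E\Big|\sum u_i\Big|^r\le c_r\Big\{\mathbb E\Big(\sum\mathbb E[u_i^2\mid\mathcal G_{i-1}]\Big)^{r/2}+\sum\mathbb E|u_i|^r\Big\}.
$$

**Lemma 1.** *Let $\xi_1,\xi_2,\dots$ be martingale differences with $\mathbb E[|\xi_i|^p\mid\mathcal G_{i-1}]\le1$.*

*(a) The average $\bar\xi$ of the first $b$ terms satisfies $\mathbb E(|\bar\xi|-1/4)_+\le C_0b^{1-p}$.*

*(b) Let $p\le2$, $\varepsilon\in(0,1]$ and $\eta\in(0,1/2]$. From the first $\lceil C\varepsilon^{-q}\log(1/\eta)\rceil$ values of $\mu+\xi_i$, one can estimate the number $\mu$ within $\varepsilon$ with probability at least $1-\eta$.*

*Proof.* (a) Write $\xi_i=u_i+v_i$, where $u_i$ and $v_i$ are $\xi_i\mathbb 1_{[|\xi_i|\le b]}$ and $\xi_i\mathbb 1_{[|\xi_i|>b]}$ minus their conditional means. Then $\mathbb E|\bar v|\le2b^{1-p}$, and for every $r\ge1$,
$$
(|\bar\xi|-1/4)_+\le|\bar v|+4^{r-1}|\bar u|^r .
$$
If $p\le2$, take $r=2$. Since $\mathbb Eu_i^2\le b^{2-p}$, we have $\mathbb E\bar u^2\le b^{1-p}$.

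If $p>2$, take $r=2p$. The conditional variances are at most one and $\mathbb E|u_i|^r\le2^rb^p$. Hence $\mathbb E|\bar u|^r\le Cb^{-2p}(b^p+b^{p+1})\le Cb^{1-p}$.

(b) Form blocks of length $\lceil(8\varepsilon^{-p})^{1/(p-1)}\rceil$. By the von Bahr–Esseen and Markov inequalities, each block average misses $\mu$ by more than $\varepsilon$ with conditional probability at most $1/4$. By the Azuma–Hoeffding inequality, the median of $m$ block averages does so with probability at most $e^{-m/8}$. □

### 3.2 Pure Exploration with Martingale Noise

#### 3.2.1 Description of Clip-and-Round

Randomly rounding a bounded payoff to two values produces a law that depends only on its mean (Agrawal and Goyal, 2012). For bounded payoffs, this removes dependence altogether. For heavy tails we must clip first, which leaves a small bias that depends on the history.

**Algorithm 1: Clip-and-Round**, with integer parameters $b,s$.

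Run $\mathcal A^+$. Whenever it requests arm $a$, give it the average of $s$ coins, each produced as follows.

1. Pull $a$ exactly $b$ times, and clip the average payoff to $[-2,2]$. Call the result $Y$.
2. Let the coin equal $4$ with probability $1/2+Y/8$, and $-4$ otherwise.

Return the answer of $\mathcal A^+$.

#### 3.2.2 Theoretical Guarantee of Clip-and-Round

**Theorem 1.** *For every $p>1$, $\delta\in(0,1/4]$ and family $\mathcal F$ with $T=T_{\rm ind}(\mathcal F,\delta)<\infty$,*
$$
T_{\rm mar}(\mathcal F,\delta)\le C\,T\big(1+(T/L)^{\alpha}\big).
$$

*Proof.* An *ideal* coin for arm $a$ is a fresh variable in $\{\pm4\}$ that equals $4$ with probability $r_a=1/2+\mu(a)/8\in[3/8,5/8]$. The average of $s$ ideal coins has mean $\mu(a)$. By Chebyshev's inequality, its $p$-th absolute central moment is at most $2^{-p}+8^p\cdot64/s$. Fix $s=s(p)$ so that this is at most one. With ideal coins, $\mathcal A^+$ faces an independent environment, and it errs with probability at most $\delta^4$ by (1).

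For an actual coin, clipping changes the average by at most $(|\bar\xi|-1)_+$, because $|\mu(a)|\le1$. Apply Lemma 1(a) conditionally on the past. It shows that, given the seed of $\mathcal A^+$ and the earlier coins, the coin equals $4$ with probability within $\varepsilon=C_0b^{1-p}$ of $r_a$.

There are $m=40sT$ coins. Let $P'$ and $P$ be the actual and ideal joint laws of the seed and the coins. The likelihood ratio $dP'/dP$ is a product of $m$ factors. Under $P$, each has conditional second moment at most $1+\varepsilon^2/(r_a(1-r_a))\le1+5\varepsilon^2$. By the Cauchy–Schwarz inequality,
$$
P'[\text{error}]\le P[\text{error}]^{1/2}(1+5\varepsilon^2)^{m/2}\le\delta^2\exp\big(100sC_0^2\,Tb^{-2(p-1)}\big).
$$
This is at most $\delta$ for $b=\lceil(100sC_0^2T/L)^\alpha\rceil$. The budget is $40sTb$. □

### 3.3 Pure Exploration with Pre-Drawn Noise

#### 3.3.1 Description of Multilevel Replay

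Let $p\le2$ and $T\ge1$. We turn the pre-drawn array into an independent environment by a random telescoping sum, in the manner of Rhee and Glynn (2015). Set
$$
m=40T,\qquad h=\lceil\log_2(100m)\rceil,\qquad \varepsilon_j=\frac{2^{-j/q}}{4h+5},\qquad\eta=\frac\delta{2K(h+1)}.
$$
For $0\le j\le h$, let $\hat\mu_j(a)$ be the estimate in Lemma 1(b) with parameters $(\varepsilon_j,\eta)$. It uses the first $n_j$ payoffs of arm $a$, where $n_j$ is nondecreasing in $j$.

Let $w_j=2^{-j-1}$ for $0\le j\le h$, let $w_{h+1}=2^{-h-1}$, and put $\bar n=\sum_{j\le h}w_jn_j$.

**Algorithm 2: Multilevel Replay.**

Perform $\lceil8\log(2/\delta)\rceil$ runs of $\mathcal A^+$ with independent seeds, storing all real payoffs. Answer each request for an arm $a$ as follows.

1. Draw a fresh level $j$ with probability $w_j$.
2. Abort the run if $j=h+1$, or if the sum of $n_j$ over its requests so far exceeds $100m\bar n$.
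3. Otherwise pull $a$ until its first $n_j$ payoffs are known. Return $\hat\mu_0(a)$ if $j=0$, and otherwise return
$$
\hat\mu_0(a)+\frac{\hat\mu_j(a)-\hat\mu_{j-1}(a)}{w_j}. \tag{2}
$$

Output the most frequent answer among the completed runs.

#### 3.3.2 Theoretical Guarantee of Multilevel Replay

**Theorem 2.** *For every $p\in(1,2]$, $\delta\in(0,1/4]$ and family $\mathcal F$ with $1\le T=T_{\rm ind}(\mathcal F,\delta)<\infty$,*
$$
T_{\rm pre}(\mathcal F,\delta)\le C\,T\log^{q+3}(KT/\delta).
$$

*Proof.* With probability at least $1-\delta/2$, the array satisfies $|\hat\mu_j(a)-\mu(a)|\le\varepsilon_j$ for all $a$ and all $j\le h$. Condition on such an array, and define $\hat\mu_{h+1}(a)=\mu(a)$.

Imagine that runs never abort and that (2) is also used at level $h+1$. The answers for arm $a$ are then independent copies of a variable $X$. Telescoping gives $\mathbb EX=\mu(a)$. By Minkowski's inequality and $q\ge2$,
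$$
\|X-\mu(a)\|_p\le\varepsilon_0+\sum_{j=1}^{h+1}2\varepsilon_{j-1}w_j^{-1/q}\le\varepsilon_0\big(1+4(h+1)\big)=1.
$$
So the imagined run errs with probability at most $\delta^4\le1/256$.

Each cause of abortion has probability at most $1/100$, by a union bound and by Markov's inequality respectively. Given the array, the actual runs are therefore independent, and each returns the best arm with probability at least $3/4$. By Hoeffding's inequality, the final vote fails with probability at most $\delta/2$.

Finally, $\bar n\le Ch^{q+1}\log(1/\eta)$, and the budget is at most $100m\bar n\lceil8\log(2/\delta)\rceil$. □

## 4 Lower Bound

We now show that the polynomial factor in Theorem 1 is necessary.

**Theorem 3.** *For every $p>1$ there is a constant $C$ with the following property. Let $\delta\in(0,1/4]$, and let $T\ge C$ be an integer with $T\ge CL\log^3T$. There is a finite family $\mathcal F$ on $K\le T^C$ arms, in which the best arm always leads by at least $1/2$, such that*
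$$
T_{\rm ind}(\mathcal F,\delta)\le T
\qquad\text{and}\qquad
T_{\rm mar}(\mathcal F,\delta)\ge\frac{T\,(T/L)^{\alpha}}{C(\log T)^{(3q+1)/2}} .
$$

### 4.1 Description of the Hard Family

Fix integers $N\ge2$ and $Q$, and set
$$
\lambda=\lceil\log Q\rceil,\qquad d=1024N^2\lambda,\qquad\theta=128N\lambda,\qquad\gamma=\frac1{2N},
$$
$$
n=Q^5,\qquad M=Q^{10},\qquad W=Q^7 .
$$
We assume that $d\le Q$ and that $Q$ exceeds a sufficiently large absolute constant. Note that
$$
\frac d{4N}=2\theta,\qquad \exp\Big(-\frac{\theta^2}{8d}\Big)=e^{-2\lambda}\le Q^{-2}. \tag{3}
$$
We generate a mean vector at random, and write $\omega$ for all the random choices.

**Prize arms.** There are $W$ prize arms. One of them, with a uniform index $J\in[W]$, has mean $1$. The others have mean $0$.

**Signal arms.** Let $G=\{\gamma(2r-N-1):r\in[N]\}$, a grid with spacing $2\gamma$. There are $n$ signal arms. Their means are independent copies of $g+\gamma x$, where $(g,x)$ is uniform on $G\times\{\pm1\}$. These means lie in $[-1/2,1/2]$. Call signal arm $i$ *extreme* if $|\mu(i)|=1/2$, which has probability $1/N$.

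A *key bit* for arm $i$ equals $\operatorname{sgn}\mu(i)$ if $i$ is extreme, and is a fresh fair sign otherwise. An extreme value has one representation $g+\gamma x$. Every other possible value has two, one for each $x$. Thus a key bit has the conditional law of $x$ given $g+\gamma x$. For a fresh signal arm $i$ with key bit $x$, it follows that
$$
(\mu(i)-\gamma x,\;x)\ \text{ is uniform on }G\times\{\pm1\}. \tag{4}
$$

**Challenges.** Given the signal means, generate $M$ challenges independently. Challenge $c$ has the following parts.

- A *list* $i_{c,1},\dots,i_{c,d}$ of independent uniform signal arms, with an independently drawn key bit $x_{c,j}$ for each entry $i_{c,j}$.
- A fair coin that declares the challenge *live* or *dead*.
- A graph on the nodes
$$V=\{(j,s,u)\in\mathbb Z^3:0\le j\le d,\ |s|\le j,\ u\in[Q^3]\}.$$
For $y\in\{\pm1\}$, a node $v=(j,s,u)$ with $j<d$ has the $y$-child $(j+1,\,s+yx_{c,j+1},\,U_{v,y})$. The $U_{v,y}$ are independent and uniform on $[Q^3]$. A node $(d,s,u)$ is *accepting* if $s\ge\theta$.
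- A uniformly random injective labelling $V\to[W]$, subject to the root $(0,0,1)$ having label $1$.

In each challenge, every label in $[W]$ has a *record* consisting of two integers. For a node with $j<d$, the record gives the labels of its two children, in order. For an accepting node of a live challenge, it is $(J,J)$. All other records, including those of unused labels, are $(0,0)$.

Following a word $y\in\{\pm1\}^d$ from the root of a live challenge therefore reveals $J$ exactly when $\sum_jx_{c,j}y_j\ge\theta$.

**Table arms.** Write each integer in the lists and records with $\lceil\log_2(W+1)\rceil\le12\lambda$ bits. Each bit is represented by its own arm, in a fixed known position, with mean $\pm1/2$. The key bits and the live/dead coins have no arms of their own.

The best arm is prize arm $J$, and it leads by at least $1/2$. The number of arms satisfies
$$
K\le W+n+12\lambda M(d+2W)\le Q^{18}.
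$$

Call $\varphi\in[-1,1]^n$ *admissible* if $\varphi_i\operatorname{sgn}\mu(i)\ge1/2$ for every extreme $i$. Call $\omega$ *good* if, for every admissible $\varphi$, at least $M/4$ challenges are live and satisfy
$$
\sum_{j=1}^d x_{c,j}\,\varphi_{i_{c,j}}\ge\frac{3\theta}2 . \tag{5}
$$
Let $\mathcal F$ be the finite set of mean vectors produced by good $\omega$.

**Lemma 2.** $\mathbb P[\omega\text{ is not good}]\le e^{-Q^2}$.

*Proof.* By Hoeffding's inequality, at least $n/(2N)$ signal arms are extreme, except with probability $e^{-n/(2N^2)}$. Condition on such signal means, and fix an admissible $\varphi$.

The summands in (5) are independent and lie in $[-1,1]$. Each has expectation
$$
\frac1n\sum_{i\text{ extreme}}\varphi_i\operatorname{sgn}\mu(i)\ge\frac1{4N}.
$$
By (3), their sum has expectation at least $2\theta$. It is below $3\theta/2+1$ with probability at most
$$
\exp\big(-(\theta/2-1)^2/(2d)\big)\le e^{-\lambda}\le 1/4 .
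$$
Each challenge is thus live and has sum at least $3\theta/2+1$ with probability at least $3/8$. The probability that fewer than $M/4$ challenges have both properties is at most $e^{-M/32}$.

Take a union bound over the admissible vectors whose coordinates are multiples of $1/d$. There are at most $(2d+1)^n$ of them. Rounding any admissible vector away from zero to this grid preserves admissibility, and changes each sum in (5) by at most one.

The total failure probability is at most $e^{-n/(2N^2)}+(2d+1)^ne^{-M/32}$. Since $N^2\le d\le Q$, this is at most $e^{-Q^2}$ for large $Q$. □

### 4.2 Guarantee under Independent Payoffs

**Lemma 3.** *For all $\delta\in(0,1/4]$, we have $T_{\rm ind}(\mathcal F,\delta)\le C_1N^2\lambda^3L$.*

*Proof.* A *sign test* averages $s_0$ fresh payoffs of an arm and returns the sign, with ties resolved as $+1$. By Lemma 1(a) and Markov's inequality, we can fix $s_0=s_0(p)$ so that the test is correct with probability at least $3/4$ on every arm with mean $\pm1/2$. We decode a table bit by the majority of $24\lambda+1$ sign tests. This fails with probability at most $Q^{-3}$.

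An *attempt* consists of three steps.

1. Choose a challenge $c$ uniformly, and decode its list.
2. For each $j\in[d]$, let $y_j$ be the result of a fresh sign test on arm $i_{c,j}$.
3. Start at label $1$ and follow $y_1,\dots,y_d$, decoding the records on the way. If the last record names a prize arm, propose that arm.

An attempt ends without a proposal if it decodes an invalid index. It decodes at most $48d\lambda$ bits, so it uses at most $Cd\lambda^2\le CN^2\lambda^3$ pulls. The probability of any decoding error is at most $48d\lambda Q^{-3}\le1/Q$.

Fix a good $\omega$ and any independent environment with the corresponding means. Let $\varphi_i$ be the expected result of a sign test on signal arm $i$. The vector $\varphi$ is admissible. It may depend on all of $\omega$, but it does not depend on the challenge that the attempt selects. This is where independence matters.

Since $\omega$ is good, the selected challenge is live and satisfies (5) with probability at least $1/4$. In that case, Hoeffding's inequality and (3) show that sign tests on its list give $\sum_jx_{c,j}y_j\ge\theta$, except with probability $Q^{-2}$.

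An attempt therefore proposes $J$ with probability at least $1/4-Q^{-2}-Q^{-1}\ge1/5$. It proposes another arm with probability at most $1/Q\le1/10$.

Make $r=\lceil200L\rceil$ independent attempts and output the most frequent proposal. By Hoeffding's inequality, correct proposals outnumber all incorrect ones together, except with probability $e^{-r/200}\le\delta$. □

### 4.3 Hardness under Martingale Noise

For each $\omega$ we define an environment $\mathcal E_\omega$. Prize arms and table arms are noiseless. A challenge is *opened* when one of its table arms is first pulled. A signal arm is noiseless as long as no opened challenge lists it.

Otherwise, let $c$ be the earliest opened challenge that lists the arm, and let $j$ be its first position in that list. Put $g_{c,j}=\mu(i_{c,j})-\gamma x_{c,j}$ and $\rho=N^{-q}$. A pull of the arm at time $t$ returns
$$
X_t=g_{c,j}+\gamma x_{c,j}\,\beta_t/\rho, \tag{6}
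$$
where the $\beta_t$ are independent Bernoulli$(\rho)$ variables. We call such a pull an *exposure* in challenge $c$ if $\beta_t=1$.

The noise in (6) is $\gamma x_{c,j}(\beta_t/\rho-1)$. It has conditional mean zero, and its conditional $p$-th absolute moment is at most
$$
\gamma^p(\rho^{1-p}+1)=\frac{N^p+1}{(2N)^p}\le1 .
$$
So $\mathcal E_\omega$ is a martingale environment.

**Lemma 4.** *Let an algorithm have budget $B\le Q$, and put $z=B/(8\lambda N^{q+1})$. There is a good $\omega$ for which the algorithm errs in $\mathcal E_\omega$ with probability at least $2^{-z-1}$.*

*Proof.* Draw $\omega$ as in Section 4.1, without conditioning on goodness. We say that a record is *read* when any of its table arms is pulled.

**Step 1: the blank run.** Run the algorithm with the same seed, the same $\omega$ and the same $\beta_t$, but set all prize means to $0$ and all accepting records to $(0,0)$. This *blank run* is independent of $J$ and of the live/dead coins. So is the set $S$ of challenges in which it reads the record of an accepting node.

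Suppose that every challenge in $S$ is dead, and that the blank run neither pulls nor outputs prize arm $J$. Then the real run coincides with the blank run and errs. Hence
$$
\mathbb P[\text{error}]\ge\Big(1-\frac{Q+1}W\Big)\,\mathbb E\,2^{-|S|}. \tag{7}
$$
The next two steps prove that $\mathbb P[|S|\le z]\ge3/4$.

**Step 2: coupling with an ideal run.** Generate the blank run by making each random choice only when it is first needed. The list and key bits of a challenge are drawn when it is opened. A signal mean is drawn when the arm is first pulled or listed. The graph and its labels are revealed as records are read.

Within a challenge, call a label and its node *reached* if the label is $1$ or is a nonzero entry of a record already read. We stop at the first of the following *accidents*.

- **(A1)** A newly drawn list entry equals a signal arm that was previously pulled or listed. At most $Qd$ entries are drawn, and at most $2Qd$ signal arms are involved. The probability is at most $2Q^2d^2/n\le2/Q$.

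- **(A2)** The run reads the record of an unreached label that belongs to a node. Before any accident, the labels of the unreached nodes form a uniform injection into the labels that are neither reached nor read. There are at least $W-3Q-1\ge W/2$ such labels, and $|V|=(d+1)^2Q^3\le4Q^5$. Over all reads, the probability is at most $Q\cdot2|V|/W\le8/Q$.

- **(A3)** The record of a reached node $v$ is read for the first time, and a child of $v$ is already reached. The variables $U_{v,\pm1}$ are fresh, and the challenge has at most $2Q+1$ reached nodes. Over all reads, the probability is at most $2Q(2Q+1)/Q^3\le6/Q$.

Condition on everything generated so far, including the key bits, and on the absence of an accident up to and including the current step. The new data then obey these rules.

1. A newly opened challenge has a uniform list of distinct signal arms not previously pulled or listed. By (4), its pairs $(g_{c,j},x_{c,j})$ are fresh, independent and uniform on $G\times\{\pm1\}$.
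2. A listed signal arm pays according to (6). An unlisted one pays its mean, which is drawn afresh at its first pull. Prize arms pay $0$.
3. Each reached label carries the word that leads to it from the root. If this word has length below $d$, the record consists of two distinct labels, chosen uniformly at its first reading among those neither reached nor read. All other records are $(0,0)$.

Define the *ideal run* by following these rules at every step, with no accidents. Coupling step by step, the blank and ideal runs agree, including their key bits, except with probability $16/Q$.

When the coupling succeeds, $c\in S$ holds exactly if the ideal run reads the record of a reached label of $c$ whose word $y$ has length $d$ and satisfies
$$
\sum_{j=1}^dx_{c,j}y_j\ge\theta. \tag{8}
$$

**Step 3: the ideal run needs many exposures.** Let the *view* consist of the seed, the lists and values $g_{c,j}$ of opened challenges, the records read, and all payoffs. Under rules 1–3, the key bits affect the view only at exposures. Whether an exposure occurs does not depend on them, and each exposure reveals one key bit. By induction, given the view at any time, the unexposed key bits of opened challenges are independent fair signs.

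Consider a round that reads the record of a reached label with a word $y$ of length $d$, in a challenge with fewer than $\theta/2$ exposures so far. The word is determined by the preceding view. The exposed bits contribute less than $\theta/2$ to (8). By Hoeffding's inequality and (3), the conditional probability of (8) is at most $Q^{-2}$.

A union bound over the rounds shows that, except with probability $1/Q$, every challenge in which (8) is achieved has at least $\theta/2$ exposures.

The total number of exposures has expectation at most $\rho B$, so it exceeds $8\rho B$ with probability at most $1/8$. Altogether, with probability at least $7/8-17/Q\ge3/4$,
$$
|S|\le\frac{8\rho B}{\theta/2}=\frac B{8\lambda N^{q+1}}=z .
$$

**Step 4: restriction to good instances.** By (7), Lemma 2 and $z\le Q$,
$$
\mathbb P[\text{error and }\omega\text{ is good}]\ge\frac34\Big(1-\frac{Q+1}W\Big)2^{-z}-e^{-Q^2}\ge2^{-z-1}.
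$$
Some good $\omega$ therefore has error probability at least $2^{-z-1}$. □

### 4.4 Proof of Theorem 3

We may assume $C_1\ge1024$. Choose
$$
Q=\lceil T^{1+\alpha}\rceil,\qquad N=\Big\lfloor\sqrt{T/(C_1L\lambda^3)}\Big\rfloor .
$$
Here $\lambda=\lceil\log Q\rceil$ is within a constant factor of $\log T$. If the constant in the theorem is large enough, then $Q$ is sufficiently large and $N\ge2$. Also $d=1024N^2\lambda\le T\le Q$. So the construction applies, and $K\le Q^{18}\le T^C$. Lemma 3 gives $T_{\rm ind}(\mathcal F,\delta)\le T$.

Suppose that a budget $B\le Q$ achieves error at most $\delta$ in all martingale environments on $\mathcal F$. Lemma 4 gives $2^{-z}\le2\delta\le\sqrt\delta$, and hence $z\ge L/2$. It follows that
$$
T_{\rm mar}(\mathcal F,\delta)\ge\min\{Q,\ 4\lambda LN^{q+1}\}.
$$
The first term is at least $T(T/L)^\alpha$. Since $(q+1)/2=1+\alpha$, the second is at least
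$$
\frac{\lambda L}C\Big(\frac T{L\lambda^3}\Big)^{(q+1)/2}=\frac{T(T/L)^\alpha}{C\lambda^{(3q+1)/2}} . \qquad\square
$$

**Remark 1.** The dependence in $\mathcal E_\omega$ is of a limited kind. No mean ever changes, and the noise law of each arm changes at most once. The change depends on the earlier choices of arms, and does not otherwise use past payoffs or the learner's seed.

**Remark 2 (fixed confidence).** Consider a sequential algorithm with error at most $1/8$ and at most $\tau$ expected pulls in every environment of a given kind. Stopping it after $8\tau$ pulls gives error at most $1/4$. Conversely, (1) reduces error $1/4$ to below $1/8$ at a constant factor in cost. So the exponent $1+\alpha$ is also exact for worst-case expected sample complexity at error level $1/8$.

**Remark 3 (regret).** Take $N$ large and the horizon $H=Q=\lceil N^{q+1}\rceil$. With independent payoffs, applying Lemma 3 with $\delta=1/H$ and then committing gives expected regret $O(H^{1/(1+\alpha)}\log^4H)$. With martingale noise, every algorithm has worst-case expected regret at least $H/8$. Otherwise, outputting the arm played in a uniformly random round would give error below $1/4$, contradicting Lemma 4. For finite variance, this is regret $\tilde O(H^{2/3})$ against linear regret on the same horizon-dependent family.

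## 5 Conclusion

We have determined, up to logarithmic factors, the worst-case cost of replacing independent payoffs by martingale noise in structured best arm identification with bounded means. At constant confidence, a budget $T$ can grow to $T^{1+1/(2p-2)}$, and to no higher power. For $p\le2$, a polynomial cost does not arise when the payoff sequences are drawn in advance.

The hard family is built for the purpose, and we make no claim of a polynomial cost for unstructured or ordinary linear bandits. It remains open to characterize the families on which independence matters, to find the exact logarithmic factors, and to decide whether Theorem 2 extends to $p>2$.
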